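\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Complexity Limits of Reflection and Shrinking Steps in Regular Simplicial Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular simplicial search method (RSSM) of Cao, Hu and Wang moves a regular simplex in $\R^n$ by reflecting a vertex or by shrinking with a fixed factor $\gamma$. It takes $\cO(1/\eps)$ iterations on smooth convex functions with a bounded sublevel set. We ask how far its bounds can be improved if the two operations are kept and the rule that selects them is arbitrary, even randomized. On this convex class, the optimal number of iterations to produce an $\eps$--optimal vertex is $\Theta(\log^2(1/\eps))$ for every fixed $n\ge3$ and $\gamma$. The plane is exponentially harder: there the optimum grows polynomially in $1/\eps$, and it is $\Theta(\eps^{-1/2})$ when $1/\gamma$ is an integer. For smooth strongly convex functions, with fixed $n\ge3$, rational $\gamma$ and fixed condition number above one, we determine the optimal order for every budget of shrinking steps. For smooth nonconvex functions and $n\ge3$, the factor $n^3$ in the bound for RSSM can be replaced by $n\log^{16}n$, provided the initial radius exceeds $\eps/L$ by a factor quasi--polynomial in $n$, where $L$ is the smoothness constant.
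\end{abstract}

\section{Introduction}\label{sec:intro}

A derivative--free optimization (DFO) method learns about its objective only from function values. Its cost depends on how much these values reveal, and also on where the method is able to ask for them.

\textbf{Unrestricted methods} may evaluate the objective anywhere. In fixed dimension they minimize a Lipschitz convex function over a ball with $\cO(\log(1/\eps))$ values \cite{NY83,Pro96}. Recent lower bounds for this model include \cite{Ker26,Dorn26,Xia26}.

\textbf{Simplex--type methods} \cite{Spe62,Nel65} evaluate the objective only at the vertices of a simplex, which they move by a few prescribed operations. Cao, Wen and Yuan \cite{Cao23} proved an $\cO(n^3/\eps^2)$ nonconvex bound for a regular simplex of small fixed radius that always reflects its worst vertex. Cao, Hu and Wang \cite{CHW25} added a shrinking step, taken whenever the reflection fails a sufficient decrease test. Their method, RSSM, has the same nonconvex bound. For fixed $n$ it takes $\cO(1/\eps)$ iterations in the convex case and $\cO(\log(1/\eps))$ in the strongly convex case.

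These bounds concern one decision rule. We study the limits of the operations themselves, so we allow any rule for choosing which vertex to reflect or to shrink towards. The results are the following.

\begin{itemize}
\item \emph{Convex case, $n\ge3$.} On smooth convex functions with a bounded sublevel set, the optimal complexity is $\Theta(\log^2(1/\eps))$ for fixed $n$ and shrinking factor $\gamma$ (Theorem~\ref{thm:convex}). Thus no rule, even a randomized one, matches the unrestricted methods. The optimal order is attained by a simplex that never shrinks.
\item \emph{Convex case, $n=2$.} On the same class every rule needs $\Omega(\eps^{-\alpha})$ iterations, for some $\alpha=\alpha(\gamma)>0$. If $1/\gamma$ is an integer, as for the usual $\gamma=1/2$, the optimum is $\Theta(\eps^{-1/2})$ (Theorem~\ref{thm:convex}).
\item \emph{Strongly convex case.} Fix $n\ge3$, a rational $\gamma$ and a condition number above one, and let $K=\log(1/\eps)/(2\log(1/\gamma))$. With at most $s$ shrinking steps the optimum is $\Theta(K+(K-s)_+^2)$ (Theorem~\ref{thm:sc}). So RSSM has the optimal order in $\eps$, and keeping this order requires a budget of asymptotically at least as many shrinking steps as RSSM takes.
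\item \emph{Nonconvex case.} If $n\ge3$ and the initial radius is at least $Cn^{2+\log_2n}\eps/L$, the leading term $n^3/\eps^2$ can be reduced to $n\log^{16}n/\eps^2$ (Theorem~\ref{thm:nonconvex}). This is within a polylogarithmic factor of finite--difference gradient descent. We prove no lower bound in this case.
\end{itemize}

Related work and notation complete this section. Section~\ref{sec:prelim} shows how finely reflections can place a vertex, and Section~\ref{sec:class} defines the class of methods. Sections~\ref{sec:nonconvex} and~\ref{sec:convex} prove the complexity bounds, and Section~\ref{sec:conclusion} lists what remains open. Two calculations are deferred to the appendix.

\subsection{Related Work}

The closest results are those of \cite{Cao23,CHW25}. Comparable upper bounds for directional direct search appear in \cite{Dod16,KR14}. We know of no published tight bounds for the class of all rules built from the two operations. Our tools come from several areas.

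In 1959, \'Swierczkowski \cite{Swi59} answered a question of Steinhaus by showing that a chain of regular tetrahedra, joined face to face, never closes. Tracking denominators along such a chain is a classical device, and we use it quantitatively. Elgersma and Wagon \cite{EW17} constructed chains that almost close, and Stewart \cite{Ste19} proved that the orientations reached are dense. The fact that nearly collinear rational points of small denominator are collinear is the determinant argument familiar from \cite{BP89}.

In 1983, Nemirovski and Yudin \cite{NY83} gave a systematic account of oracle lower bounds. Our hard functions follow the standard pattern of hiding the minimizer in nested regions.

In 2008, Bourgain and Gamburd \cite{BG08,BG12} proved a spectral gap for algebraic generators of $\mathrm{SU}(2)$. This is the one deep result we use. Harrow, Recht and Chuang \cite{HRC02} had observed that a gap yields approximating words of logarithmic length. Our estimate that is uniform in $n$ uses commutators, as in the Solovay--Kitaev theorem \cite{DN06}, and one short word at every scale, as in Kuperberg \cite{Kup23}.

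\subsection{Notation}

Throughout, $n\ge2$ and $\gamma\in(0,1)$. A simplex is \emph{regular} if its edges have equal length. We write:
\begin{itemize}
\item $\Theta_k$: the simplex after $k$ iterations, with vertices labelled $x_0,\dots,x_n$ and not sorted by value;
\item $c_k$, $\delta_k$, $h_k$: its centroid, its radius, and its edge length $h_k=\delta_k\sqrt{2+2/n}$;
\item $f^\star$, $x^\star$: the minimum value and a minimizer, so that $x$ is \emph{$\eps$--optimal} if $f(x)-f^\star\le\eps$;
\item $\bar d_0$: the mean of $f-f^\star$ over the vertices of $\Theta_0$;
\item $B(p,r)$: the open Euclidean ball, and $u_+=\max(u,0)$.
\end{itemize}
The two operations at vertex $i$ are
\begin{align}
\text{reflection:}&\quad x_i\leftarrow-x_i+\frac2n\sum_{j\ne i}x_j,\label{eq:reflect}\\
\text{shrinking:}&\quad x_j\leftarrow\gamma x_j+(1-\gamma)x_i\quad\text{for all }j\ne i.\label{eq:shrink}
\end{align}

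\section{Intuition and Preliminaries}\label{sec:prelim}

\subsection{Intuition}

Consider a function with a long valley of width $\sqrt\eps$ whose slope is visible only from inside. A simplex that shrinks to this width can find the valley, but it cannot grow again and must then creep along it. A fast method has to find the valley while its simplex is still large. This raises two questions.
\begin{itemize}
\item Can a large simplex place a vertex accurately?
\item If so, can it reuse that effort for the next placement?
\end{itemize}
In the plane, reflections stay on a lattice, and the first answer is no. For $n\ge3$ they reach accuracy $\eta$ in $\cO(\log(1/\eta))$ steps. The second answer is no, for an arithmetic reason: vertices that enter a thin tube within a short time are collinear, and a line usually misses the next, thinner tube. Hence there are about $\log(1/\eps)$ scales, each costing about $\log(1/\eps)$ reflections.

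\subsection{Separation of Vertices}

\begin{lemma}[Vertices in a Short Window]\label{lem:sep}
Let $V$ be the set of all vertices of $\Theta_k,\dots,\Theta_{k+t}$.
\begin{enumerate}
\item[(a)] If $\gamma$ is rational with denominator $q$, distinct points of $V$ are at least $h_k(nq)^{-t}$ apart.
\item[(b)] If all $t$ steps are reflections and $8rn^{3t}<h_k$, then the points of $V$ within distance $r$ of any given line are collinear.
\end{enumerate}
\end{lemma}

\begin{proof}
For the vertices $x_i$ of $\Theta_k$ and coefficients with $\sum_i\alpha_i=0$,
\begin{equation}\label{eq:bary}
\Bigl\|\sum_i\alpha_ix_i\Bigr\|^2=-\frac12\sum_{i,j}\alpha_i\alpha_j\|x_i-x_j\|^2=\frac{h_k^2}{2}\sum_i\alpha_i^2.
\end{equation}
By \eqref{eq:reflect} and \eqref{eq:shrink}, the barycentric coordinates of $V$ relative to $\Theta_k$ lie in $(nq)^{-t}\Z$ in case (a), and in $n^{-t}\Z$ in case (b). A nonzero integer vector with zero sum has squared norm at least $2$, which proves (a).

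For (b), suppose three of the points are not collinear, and let $u,v$ be two sides of their triangle. By \eqref{eq:bary}, the Gram determinant $\|u\wedge v\|^2$ is a positive integer multiple of $h_k^4n^{-4t}/4$. Consecutive simplices share a vertex, so $\|u\|,\|v\|\le(t+1)h_k\le n^th_k$. Let $P$ be the orthogonal projection along the line. Then
\[
\tfrac12h_k^2n^{-2t}\le\|u\wedge v\|\le\|Pu\|\,\|v\|+\|u\|\,\|Pv\|\le4rn^th_k,
\]
which contradicts $8rn^{3t}<h_k$.
\end{proof}

\subsection{Rotations Generated by Reflections}

Let $n\ge3$, and fix a regular simplex $\Theta$ with centroid $c$, radius $\delta$ and edge length $h$. The facet opposite $x_i$ has unit normal $\nu_i=(x_i-c)/\delta$, and $\ip{\nu_i}{\nu_j}=-1/n$ for $i\ne j$. Let $T_i$ be the mirror reflection in this facet. Applying \eqref{eq:reflect} to the labels $i_1,\dots,i_t$ in turn produces $T_{i_1}\cdots T_{i_t}\Theta$. So a word of length $t$ in the $T_i$ can be executed in $t$ iterations, and undone in $t$ more.

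For a set $I$ of three labels, let $G_I$ be the group of orientation--preserving isometries that fix the other $n-2$ vertices. It acts as $\mathrm{SO}(3)$ on the span of the three independent normals $\nu_i$, $i\in I$. The distance between $g,g'\in G_I$ is the rotation angle of $g^{-1}g'$.

\begin{theorem}[Bourgain--Gamburd \cite{BG08,BG12}]\label{thm:BG}
Let $g_1,\dots,g_m\in\mathrm{SU}(2)$ have algebraic entries and generate a dense subgroup. Then the operator that averages over left translations by $g_1^{\pm1},\dots,g_m^{\pm1}$ has spectrum bounded away from $1$ on the mean--zero functions in $L^2(\mathrm{SU}(2))$.
\end{theorem}

\begin{lemma}[Short Words]\label{lem:words}
Let $n\ge3$, $g\in G_I$ and $0<\eta<1/3$. Some word of even length in $\{T_i:i\in I\}$ lies within $\eta$ of $g$ and has length
\begin{enumerate}
\item[(a)] at most $C_n\log(1/\eta)$, where $C_n$ depends only on $n$;
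\item[(b)] at most $C\log^8(1/\eta)$, with $C$ absolute, if the angle of $g$ is at most $n^{-\log_2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=\{i,j,l\}$. The rotations $T_iT_j$ and $T_jT_l$ have distinct axes and angle $2\arccos(-1/n)$. They have infinite order, because $-2/n$ is not an algebraic integer. The closed group they generate contains two different circle subgroups, so it is $G_I$. In an orthonormal basis obtained from the normals by Gram--Schmidt, both rotations and their lifts to $\mathrm{SU}(2)$ have algebraic entries.

Let $A$ be the mean of the identity and the averaging operator of these rotations. By Theorem~\ref{thm:BG}, $A$ has norm $\lambda<1$ on the mean--zero functions in $L^2(G_I)$. The ball $U$ of radius $\eta/2$ about the identity has normalized Haar measure $m=\Omega(\eta^3)$, and
\[
\ip{A^t\mathbf 1_U}{\mathbf 1_{gU}}\ge m^2-\lambda^tm.
\]
This is positive for some $t=\cO(\log(1/\eta))$. Then $wU$ meets $gU$ for a word $w$ of length at most $2t$, which proves (a). Part (b) is proved in Appendix~A.1.
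\end{proof}

For $1\le j\le n$, let $Q_j(\theta)$ be the rotation by $\theta$ that fixes all vertices except $x_0$ and $x_j$. It belongs to $G_I$ whenever $I\supset\{0,j\}$. The perpendicular from $x_0$ to the fixed face has length $b=h\sqrt{n/(2n-2)}\in[h/\sqrt2,h]$. It lies in $\operatorname{span}(\nu_0,\nu_j)$ and is orthogonal to $\nu_j$. With the appropriate orientation, therefore,
\[
Q_j(\theta)(x_0+e)=x_0+e+b\theta\nu_j+\cO(h\theta^2+|\theta|\,\|e\|).
\]
Suppose $\|\theta\|_1\le1$, and let $w_j$ be a word within $\eta$ of $Q_j(\theta_j)$, taken empty if $\theta_j=0$. If $m$ of the angles are nonzero, then, with an absolute constant,
\begin{equation}\label{eq:move}
w_1\cdots w_nx_0=x_0+b\sum_{j=1}^n\theta_j\nu_j+\cO\bigl(h\|\theta\|_1^2+mh\eta\bigr).
\end{equation}
The last term arises because replacing one exact factor by its word moves the result by at most $2h\eta$. The Gram matrix of $\nu_1,\dots,\nu_n$ has smallest eigenvalue $1/n$.

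\begin{lemma}[Placing a Vertex]\label{lem:place}
Fix $n\ge3$. For every $p\in\R^n$ and $0<\eta<1/3$, a sequence of $\cO(\|p-x_0\|/h+\log(1/\eta))$ reflections brings vertex $0$ within $\eta h$ of $p$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto Q_1(\theta_1)\cdots Q_n(\theta_n)x_0$ has an invertible derivative at $0$. So it maps $\{\|\theta\|_1\le1\}$ onto a set containing the closed ball of radius $ah$ about $x_0$, where $a>0$ depends only on $n$. For $p$ in this ball, approximate each factor within $\eta/(2n)$ by Lemma~\ref{lem:words}(a). For more distant $p$, first make moves of length $ah$ towards $p$ with error at most $ah/2$. Each costs $\cO(1)$ reflections.
\end{proof}

\subsection{Assumptions}

The initial simplex and the constants below are known to the method. The first two classes are those of \cite{CHW25}.

\begin{assumption}\label{as:smooth}
The gradient of $f:\R^n\to\R$ is $L$--Lipschitz, and $f$ attains its minimum.
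\end{assumption}

\begin{assumption}\label{as:convex}
Assumption~\ref{as:smooth} holds, $f$ is convex, and $\|x-x^\star\|\le R$ whenever $f(x)\le f^\star+\bar d_0$. By convexity, this implies $\|c_0-x^\star\|\le R$.
\end{assumption}

\begin{assumption}\label{as:sc}
Assumption~\ref{as:smooth} holds, $f$ is $\mu$--strongly convex, and $\|c_0-x^\star\|\le R$.
\end{assumption}

\section{The Class of Algorithms}\label{sec:class}

A \emph{method} is any instance of Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Regular Simplicial Search with an Arbitrary Rule}\label{alg}
\begin{algorithmic}[1]
\Require A regular simplex $\Theta_0$, a factor $\gamma\in(0,1)$, and a tolerance $\eps$.
\State Evaluate $f$ at the vertices of $\Theta_0$.
\For{$k=0,1,2,\dots$}
\State Using all values seen so far, and possibly random choices, select a vertex and an operation.
\State Apply \eqref{eq:reflect} or \eqref{eq:shrink} to obtain $\Theta_{k+1}$, and evaluate $f$ at its new vertices.
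\EndFor
\end{algorithmic}
\end{algorithm}

RSSM reflects the worst vertex if this lowers its value by at least $\beta Lh_k^2$, where $\beta>0$ is a parameter. Otherwise it shrinks towards the best vertex. A rejected trial can be made and undone by two reflections, so each iteration of RSSM is at most three iterations of Algorithm~\ref{alg}.

\begin{definition}
For a class of functions, $N^\star_\eps$ is the least $N$ for which some method has the following property: for every $f$ in the class, with probability at least $3/4$, one of $\Theta_0,\dots,\Theta_N$ has an $\eps$--optimal vertex. We write $N^\star_\eps(s)$ when at most $s$ shrinking steps are allowed.
\end{definition}

\begin{remark}
An iteration makes between $1$ and $n$ evaluations, so for fixed $n$ the two counts have the same order. The work of choosing the steps is not counted. The methods behind our upper bounds are deterministic, but they reflect uphill and ignore most values. They show what the operations permit and are not meant as practical solvers.
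\end{remark}

\section{Complexity on Nonconvex Smooth Functions}\label{sec:nonconvex}

When the simplex is much larger than $\eps/L$, a finite--difference gradient step requires only tiny rotations. By Lemma~\ref{lem:words}(b), these are cheap in every dimension $n\ge3$.

\subsection{Worst--Case Complexity (I)}

\begin{theorem}[Nearly Linear Dependence on the Dimension]\label{thm:nonconvex}
Let $n\ge3$, let Assumption~\ref{as:smooth} hold, and let $\delta_0\ge Cn^{2+\log_2n}\eps/L$, where $C$ is a sufficiently large absolute constant. Some deterministic method stops at a vertex $x$ with $\|\nabla f(x)\|\le\eps$ after
\[
\cO\Bigl(n\log^{16}n\,\Bigl(1+\frac{L\bar d_0}{\eps^2}\Bigr)+\log\frac{L\delta_0}{\eps}\Bigr)
\]
iterations. The implied constant depends only on $\gamma$.
\end{theorem}

\begin{proof}
Put $\tau=\eps/L$ and $h_*=Cn^{2+\log_2n}\tau$. Give the best initial vertex the label $0$, and shrink towards it until the edge length $h$ lies in $[h_*,h_*/\gamma)$. Let $t=a\tau/n$ for a small absolute constant $a>0$, and let $\eta=(t/h)^2$. Every angle used below is at most $\sqrt n\,\tau/h\le n^{-\log_2n}$. Since $\log(1/\eta)=\cO(\log^2n)$, Lemma~\ref{lem:words}(b) realizes each rotation within $\eta$ by $\cO(\log^{16}n)$ reflections. The method repeats the following round, in which $x$ is the current vertex $0$.

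\emph{Estimating the gradient.} For each $j$, execute a word for $Q_j(t/b)$, record the value at the new vertex $0$, and undo the word. By \eqref{eq:move}, this vertex is $x+t\nu_j+\cO(t^2/h)$. The difference quotient therefore equals $\ip{\nabla f(x)}{\nu_j}$ up to $\cO(Lt+\|\nabla f(x)\|t/h)$. Solving the $n$ linear equations multiplies this error by at most $n$. For small $a$ we obtain a vector $g$ with $\|g-\nabla f(x)\|\le(\eps+\|\nabla f(x)\|)/10$, and hence
\[
\|g-\nabla f(x)\|\le(\eps+\|g\|)/9.
\]
If $\|g\|\le3\eps/4$, then $\|\nabla f(x)\|\le\eps$ and the method stops.

\emph{Taking a step.} Otherwise $\|g-\nabla f(x)\|\le0.26\|g\|$. Write $d=-\tau g/(2\|g\|)$ as $b\sum_j\theta_j\nu_j$. Then $\|\theta\|_2\le\sqrt n\,\tau/h$ and $\|\theta\|_1\le n\tau/h$. Execute words for $Q_1(\theta_1),\dots,Q_n(\theta_n)$. By \eqref{eq:move}, the new vertex $x'$ satisfies $\|x'-x-d\|=\cO(n^2\tau^2/h)$, which is at most $\tau/100$ for large $C$. Smoothness gives
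\[
f(x')-f(x)\le(-0.37+0.0126)\|g\|\tau+\frac L2(0.51\tau)^2\le-\frac{\eps^2}{8L}.
\]
So there are at most $1+8L\bar d_0/\eps^2$ rounds, each executing at most $3n$ words.
\end{proof}

\begin{remark}
In \cite{CHW25} stationarity is measured at the centroid. To obtain it there, run the method with $\eps/2$ and then shrink $\cO(\log^2n)$ times towards $x$.
\end{remark}

\section{Complexity on Convex and Strongly Convex Smooth Functions}\label{sec:convex}

\subsection{Upper Bounds under Convexity}

Both lemmas below assume that $f$ is convex and $L$--smooth, and that $\|c_0-x^\star\|\le R$.

\begin{lemma}[Upper Bound without Shrinking]\label{lem:upper3}
For $n\ge3$, a deterministic method finds an $\eps$--optimal vertex with $\cO(\log^2(2+L\delta_0^2/\eps))$ reflections and no shrinking step. The constant depends only on $n$ and $R/\delta_0$.
\end{lemma}

\begin{proof}
Rescale so that $L=\delta_0=1$. We may assume that $\eps$ is small. On $B(c_0,3R)$ the gradient has norm at most $4R$. By Lemma~\ref{lem:place}, $\cO(\log(1/\eps))$ reflections place a vertex within $\eps^4$ of any point of this ball, giving the value there up to $\cO(\eps^4)$. Forward differences with step $\eps^2$ then give the gradient up to $\cO(\eps^2)$, using $n+1$ placements.

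Run the center--of--gravity method from $D_0=B(c_0,2R)$. At the centroid $p_t$ of $D_t$, compute such a gradient estimate $g_t$, perturbed if necessary to be nonzero. Set
\[
D_{t+1}=\{x\in D_t:\ip{g_t}{x-p_t}\le0\}.
\]
A half--space through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gru60}. So within $\cO(\log(1/\eps))$ cuts, some $x\in B(x^\star,\sqrt{\eps/2})$ is removed, say at step $t$. Then
\[
f(p_t)\le f(x)-\ip{\nabla f(p_t)}{x-p_t}\le f^\star+\eps/4+\cO(\eps^2).
\]
The vertex placed near $p_t$ is therefore $\eps$--optimal.
\end{proof}

\begin{lemma}[Upper Bound in the Plane]\label{lem:upper2}
For $n=2$ and fixed $\gamma,L,R,\delta_0$, a deterministic method finds an $\eps$--optimal vertex in $\cO(\eps^{-1/2})$ iterations as $\eps\to0$.
\end{lemma}

\begin{proof}
Shrink until the edge length $h$ first satisfies $h\le\sqrt{\eps/L}$. Reflections now move the triangle through a triangular tiling. Take a parallelogram $\Pi\supset B(c_0,R)$ whose sides lie on lines of the tiling and consist of $\cO(R/h)$ edges.

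Suppose the longer side of $\Pi$ has $m\ge3$ edges. Let $F(u)$, for $0\le u\le m$, be the minimum of $f$ on the cross--section of $\Pi$ at position $u$ along that side. This function is convex. Put $a=\lfloor m/3\rfloor$ and $a'=m-a$. Visit all lattice points on these two cross--sections, and let $\tilde F(a),\tilde F(a')$ be the least values found. A minimizer on a cross--section is either an endpoint, which is a lattice point, or has zero derivative along it. Hence $0\le\tilde F-F\le e:=Lh^2/8$.

By symmetry, assume $\tilde F(a)\ge\tilde F(a')$, and discard the part $u<a$. If this discards $x^\star$, then convexity and $a\le a'-a$ give
\[
F(a')-e\le F(a)\le\tfrac12\bigl(f^\star+F(a')\bigr).
\]
In that case $\tilde F(a')\le f^\star+3e$, so an $\eps$--optimal vertex has been visited.

Repeat until both sides have at most two edges, and visit the remaining lattice points. If $x^\star$ was never discarded, one of them is within $h$ of it and is $\eps$--optimal. A round costs $\cO(m)$ reflections and multiplies the side that is cut by at most $4/5$. The total is $\cO(R/h)$.
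\end{proof}

\subsection{Hard Functions}

\subsubsection{Nested Wells}

Fix $d\ge1$, an integer $J\ge1$ and $0<\rho\le1/6$. Let $v_0,\dots,v_{J-1}$ be independent random unit vectors in $\R^d$. For $d=1$ they are uniform on $\{\pm1\}$. For $d\ge2$ they are uniform on three fixed coplanar vectors at mutual angles $2\pi/3$. Put
\[
r_j=\rho^j,\qquad p_0=0,\qquad p_{j+1}=p_j+2r_{j+1}v_j,\qquad B_j=B(p_j,r_j).
\]
Then $B_{j+1}\subset B(p_j,r_j/2)$. Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and define
\begin{equation}\label{eq:phi}
\varphi(y)=\frac12\|y\|^2+2\sum_{j=1}^Jr_j^2-\sum_{j=0}^{J-1}2r_{j+1}\ip{v_j}{y-p_j}\,\chi\Bigl(\frac{\|y-p_j\|}{r_j}\Bigr).
\end{equation}
The Hessian of the $j$th term in the last sum vanishes outside $B_j\setminus B(p_j,r_j/2)$. Its norm is at most $C_0\rho$, with $C_0$ absolute, and these annuli are disjoint. Completing the square $J$ times on $B_J$, we obtain
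\begin{equation}\label{eq:phiprop}
\|\nabla^2\varphi-I\|\le C_0\rho\ \text{ on }\R^d,\qquad\varphi(y)=\tfrac12\|y-p_J\|^2\ \text{ on }B_J.
\end{equation}
The vectors $v_0,\dots,v_{j-1}$ determine $B_j$ and all values of $\varphi$ outside $B_j$.

Consider the following game. A player at \emph{level} $j$ knows $v_0,\dots,v_{j-1}$. A \emph{probe} is a point of $\R^d$ or, if $d\ge2$, a line. After the player names a probe, the following is repeated as long as $j<J$ and the probe meets $B_j$: the vector $v_j$ is revealed, and $j$ increases by one. Thus, while the level is below $J$, all probes made so far miss $B_J$, and the player can evaluate $\varphi$ on them.

\begin{lemma}[Progress per Probe]\label{lem:probe}
A player who starts at level $j_0<J$ and makes at most $M$ adaptive probes reaches level $J$ with probability at most $3M/(J-j_0)$.
\end{lemma}

\begin{proof}
For $d\ge2$, the three possible centers of $B_{j+1}$ form an equilateral triangle of width $3r_{j+1}$. A line meeting all three balls would, after projection onto their plane, confine this triangle to a strip of width $2r_{j+1}$. So a probe meets at most two of them. For $d=1$ the two possible balls are disjoint.

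Each $v_j$ is independent of everything known before it is revealed. After each revelation, the loop therefore continues with conditional probability at most $2/3$. A probe thus gains at most $\sum_{i\ge0}(2/3)^i=3$ levels in expectation. Apply Markov's inequality.
\end{proof}

\subsubsection{A Valley with a Hidden Slope}

Write $x=(y,z)\in\R^{n-1}\times\R$, and let $c_0=0$ and $\delta_0=1$. The next lemma is proved in Appendix~A.2.

\begin{lemma}[Hidden Slope]\label{lem:valley}
Let $\varphi:\R^{n-1}\to\R$ be smooth with $\frac12I\preceq\nabla^2\varphi\preceq2I$. Suppose $\varphi(y)=\frac12\|y-p\|^2$ on $B(p,r)$, where $\|p\|\le1$ and $0<r\le1$. There are convex functions $f_\sigma$, $\sigma=\pm1$, satisfying Assumption~\ref{as:convex} with $L=43$ and $R=12$, such that:
\begin{enumerate}
\item[(a)] $f_\sigma(y,z)=\varphi(y)+\frac12(|z|-1)_+^2$ whenever $y\notin B(p,r)$;
\item[(b)] if $\eps<r^2/20$, every $\eps$--optimal point of $f_\sigma$ has $y\in B(p,r)$ and $\sigma z>1/2$.
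\end{enumerate}
\end{lemma}

Given a budget of $N$ iterations, call $\Theta_k$ \emph{large} if $k\le N$ and $h_k\ge\underline h:=1/(2N+2)$. The large simplices form an initial segment of the run. Since $h_0\le2$, the number of shrinking steps within this segment is at most
\begin{equation}\label{eq:S}
S=\frac{\log(4N+4)}{\log(1/\gamma)}.
\end{equation}

\begin{lemma}[The Valley Must Be Found by a Large Simplex]\label{lem:large}
In Lemma~\ref{lem:valley}, let $\eps<r^2/20$, let $\varphi$ be possibly random, and let $\sigma$ be an independent uniform sign. Suppose a method finds an $\eps$--optimal vertex of $f_\sigma$ within $N$ iterations with probability at least $3/4$. Then, with probability at least $1/2$, some vertex of a large simplex has $y\in B(p,r)$.
\end{lemma}

\begin{proof}
Call this event $E$, and fix $\varphi$ and the random choices of the method. By Lemma~\ref{lem:valley}(a), whether $E$ occurs does not depend on $\sigma$. Suppose it does not occur. Then no large simplex has an $\eps$--optimal vertex, and the first simplex that is not large, if there is one within the budget, is the same for both signs. For at least one sign its vertex $0$ has $\sigma z\le0$. All vertices from then on, up to iteration $N$, are within $(N+1)\underline h=1/2$ of that vertex. By Lemma~\ref{lem:valley}(b), the method fails for this sign. Hence $3/4\le\Pr(E)+\frac12(1-\Pr(E))$.
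\end{proof}

\subsection{Worst--Case Complexity (II)}

\begin{theorem}[Optimal Complexity in the Convex Case]\label{thm:convex}
Fix $n$, $\gamma$, $L$, $\Theta_0$ and $R\ge12\delta_0$, and consider the functions satisfying Assumption~\ref{as:convex}. The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] If $n\ge3$, then $N^\star_\eps=\Theta(\log^2(1/\eps))$, and the same holds for $N^\star_\eps(0)$.
\item[(b)] If $n=2$, then $N^\star_\eps=\cO(\eps^{-1/2})$ and $N^\star_\eps=\Omega(\eps^{-\alpha})$ for some $\alpha=\alpha(\gamma)>0$.
\item[(c)] If $n=2$ and $1/\gamma$ is an integer, then $N^\star_\eps=\Theta(\eps^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Lemmas~\ref{lem:upper3} and~\ref{lem:upper2}. For the lower bounds, translate and rescale so that $c_0=0$, $\delta_0=1$ and $L=43$. This multiplies $\eps$ by a constant. Consider a method that succeeds within $N$ iterations, with probability at least $3/4$, on every function of the class.

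For (a) and (b), take $\varphi$ from \eqref{eq:phi} with $d=n-1$ and an absolute $\rho$ satisfying $C_0\rho\le1/2$. Let $J$ be the largest integer with $r_J^2/20>\eps$, so that
\[
J=(1+o(1))\frac{\log(1/\eps)}{2\log(1/\rho)}.
\]
Use Lemma~\ref{lem:valley} with $B(p,r)=B_J$.

A player starting at level $j_0$ can simulate the method on its large simplices. Before evaluating a vertex with $y\in B_{j_0}$, the player makes sure that $y$ lies on some probe. Until level $J$ is reached, Lemma~\ref{lem:valley}(a) then supplies all the values. Level $J$ is certainly reached if one of these vertices has $y\in B_J$. So if $M$ probes always suffice, Lemmas~\ref{lem:probe} and~\ref{lem:large} give
\begin{equation}\label{eq:key}
J-j_0\le6M.
\end{equation}
This inequality is trivial when $j_0\ge J$.

\emph{Proof of (a).} We may assume $N\le J^3$, so that $S=\cO(\log J)$ by \eqref{eq:S}. Take $j_0=\lceil J/2\rceil$, and let $t$ be the largest integer with $8r_{j_0}n^{3t}<\underline h$. Then
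\[
t=(1+o(1))\frac{J\log(1/\rho)}{6\log n}.
\]
Divide the large simplices into consecutive windows. Start a new window after every shrinking step, and whenever the current window holds $t+1$ simplices. There are at most $(N+1)/(t+1)+S+1$ windows.

The vertices with $y\in B_{j_0}$ lie within $r_{j_0}$ of the line $\{p_{j_0}\}\times\R$. By Lemma~\ref{lem:sep}(b), those belonging to one window are collinear. Two probes therefore cover their projections: the first projection that occurs, and then the line through the first two distinct projections. Lines are allowed because $d\ge2$. Now \eqref{eq:key} gives
\[
\frac{N+1}{t+1}\ge\frac J{24}-\cO(\log J).
\]
Hence $N\ge c\log^2(1/\eps)/\log n$ for all small $\eps$, with $c>0$ absolute.

\emph{Proof of (b).} Choose the $z$--axis parallel to an edge of $\Theta_0$. In the plane both operations preserve the three edge directions. Between shrinking steps, the $y$--coordinates of the vertices therefore stay in one coset of $(\sqrt3/2)h_k\Z$. Let $j_0=\cO(\log(N+2))$ be the least index with $\rho^{j_0}\le\underline h/4$. For a large simplex the coset has at most one point in $B_{j_0}$, so $S+1$ probes suffice. By \eqref{eq:key}, $J=\cO(\log(N+2))$, with a constant depending only on $\gamma$. This proves (b).

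\emph{Proof of (c).} Let $\gamma=1/q$. Choose the axes as in (b), so that the initial vertices have $y\in\{1,-1/2\}$. After $i$ shrinking steps, the edge length is $\sqrt3\,q^{-i}$ and all vertices have $y\in1+\frac32q^{-i}\Z$. Put $p=1-3/(2q+2)$. Since $q^i\equiv\pm1\pmod{q+1}$, every vertex of a large simplex satisfies
\[
|y-p|\ge\frac{3q^{-i}}{2q+2}\ge\frac{\underline h}{2q+2}=:r.
\]
Apply Lemma~\ref{lem:large} to $\varphi(y)=\frac12(y-p)^2$ with this $r$. Its conclusion fails, so $\eps\ge r^2/20$. Thus $N=\Omega(\eps^{-1/2})$.
\end{proof}

\begin{remark}
In \cite{CHW25} the run ends when the mean gap over the vertices is at most $\eps$. The bounds on $N^\star_\eps$ hold for this criterion too. It implies that some vertex is $\eps$--optimal, so the lower bounds carry over. For the upper bounds, use accuracy $\eps/4$, retrace the reflections to the best vertex $\hat x$ met along them, and shrink $\cO(\log(1/\eps))$ times towards it. This suffices because $f(x)-f^\star\le2(f(\hat x)-f^\star)+L\|x-\hat x\|^2$.
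\end{remark}

\subsection{Worst--Case Complexity under Strong Convexity}

Strong convexity excludes arbitrarily flat valleys, and shrinking becomes useful.

\begin{theorem}[Iterations versus Shrinking Steps]\label{thm:sc}
Fix $n\ge3$, a rational $\gamma$, constants $0<\mu<L$, the simplex $\Theta_0$ and $R\ge\delta_0$. Let $K=\log(1/\eps)/(2\log(1/\gamma))$. For the functions satisfying Assumption~\ref{as:sc}, as $\eps\to0$ and uniformly in the integer $s\ge0$,
\[
N^\star_\eps(s)=\Theta\bigl(K+(K-s)_+^2\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Run RSSM with $\beta=1$ until it has made $s'=\min(s,\lfloor K\rfloor)$ shrinking steps. By \cite[Lemma~4.1]{CHW25}, a rejected reflection implies
\[
\|\nabla f(c_k)\|\le(2n+\sqrt n/2)L\delta_k.
\]
By strong convexity, just after each shrinking step all vertices are within $\cO(\delta)$ of $x^\star$, where $\delta$ is the new radius. The same holds initially. The sum of their gaps is then $\cO(\delta^2)$, and each accepted reflection lowers it by at least $L\delta^2$. So this stage takes $\cO(s')$ iterations. Finish with Lemma~\ref{lem:upper3}, at radius $\gamma^{s'}\delta_0$. Since $\eps=\gamma^{2K}$, this takes $\cO(1+(K-s')^2)$ reflections.

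\emph{Lower bound.} Normalize $c_0=0$ and $\delta_0=1$, which changes $K$ by $\cO(1)$. Take $f=\frac{L+\mu}2\varphi$, with $d=n$ and $C_0\rho\le(L-\mu)/(L+\mu)$. By \eqref{eq:phiprop}, $f$ satisfies Assumption~\ref{as:sc}. Let $J$ be the largest integer with $(L+\mu)r_J^2/4>\eps$. Then $r_J=\Theta(\gamma^K)$, and every $\eps$--optimal point lies in $B_J$.

Consider a method that succeeds within $N$ iterations with probability at least $3/4$, and simulate it as before. If $M$ probes cover its vertices in $B_{j_0}$, Lemma~\ref{lem:probe} gives $J-j_0\le4M$. Taking $j_0=0$ and probing every vertex shows that $N=\Omega(K)$.

It remains to treat the case where $K-s$ exceeds a large constant. Let $j_0$ be the least index with $r_{j_0}\le\gamma^{(K+s)/2}$. Let $q$ be the denominator of $\gamma$, and let $t$ be the largest integer with $\gamma^s(nq)^{-t}\ge2\gamma^{(K+s)/2}$. Both $J-j_0$ and $t$ are $\Theta(K-s)$. Every edge length is at least $\gamma^s$. By Lemma~\ref{lem:sep}(a), any $t+1$ consecutive simplices have at most one distinct vertex in $B_{j_0}$. So $(N+1)/(t+1)+1$ probes suffice, and $N=\Omega((K-s)^2)$.
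\end{proof}

\begin{remark}
The first part of the proof shows that RSSM reaches an $\eps$--optimal vertex in $\cO(K)$ iterations, with at most $K+\cO(1)$ shrinking steps. By the theorem, every method with an $\cO(K)$ guarantee needs a budget of at least $K-\cO(\sqrt K)$ shrinking steps. Saving any fixed fraction of $K$ raises the complexity to $\Theta(\log^2(1/\eps))$, the same order as not shrinking at all.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On smooth convex functions with a bounded sublevel set, reflections and fixed--factor shrinking steps have optimal complexity $\Theta(\log^2(1/\eps))$ in each fixed dimension $n\ge3$, and polynomial complexity in the plane. The $\cO(1/\eps)$ bound of RSSM can therefore be improved greatly by changing the rule, but never to the rate of unrestricted methods. Two questions remain. The planar exponent is not determined when $1/\gamma$ is not an integer. The dependence on $n$ in Theorem~\ref{thm:convex}(a) is also open, because the upper bound contains a spectral gap that we have not estimated.

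\appendix
\section*{Appendix: Detailed Calculations}

\subsection*{A.1. Proof of Lemma~\ref{lem:words}(b)}

For bounded $n$, part (b) follows from part (a), so let $n$ be large. All constants here are absolute. Label the three reflections $T_1,T_2,T_3$. Choose orthonormal coordinates in which their normals are the columns of the symmetric square root of their Gram matrix. The normals are then within $\cO(1/n)$ of the standard basis, and coordinate permutations permute them. Describe a small rotation by its \emph{vector}, the oriented unit axis times the angle.

\emph{Changing the axis.} Conjugating a word by a coordinate permutation only relabels its letters. Conjugating it by $T_1^{e_1}T_2^{e_2}T_3^{e_3}$, with $e_i\in\{0,1\}$, adds at most six letters. Reversing it negates its vector. So a word with vector $a$ has, for each signed permutation matrix $P$, a variant with the same angle and with vector $Pa+\cO(\|a\|/n)$. For a unit vector $u$, the mean of $\ip{Pa}{u}^2$ over all $P$ is $\|a\|^2/3$. Hence there are variants with vectors $a'$ and $a''$ such that
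\begin{equation}\label{eq:variants}
\ip{a'}{u}\ge0.55\|a\|,\qquad\|a''\times u\|\ge0.8\|a\|.
\end{equation}

\emph{A word at every small scale.} Let $U(k)$ be the least length of an even word whose angle lies in $(2^{-k-2},2^{-k-1}]$. The word $(T_1T_2)^2$ has angle $4\arcsin(1/n)$. This word and its square show that $U(p+1)\le4$ and $U(p)\le8$ for an integer $p$ with $\log_2n-\cO(1)\le p\le\log_2n$.

The commutator of small rotations with vectors $a$ and $v$ has vector
\[
a\times v+\cO\bigl(\|a\|\,\|v\|(\|a\|+\|v\|)\bigr).
\]
Let $j,k\ge p$, and take words attaining $U(j)$ and $U(k)$. By \eqref{eq:variants}, we may replace one of them by a variant so that the angle of the commutator is within a factor $2$ of the product of their angles. It then lies in $(2^{-j-k-5},2^{-j-k-1}]$. Squaring at most three times gives
\[
U(j+k)\le8\bigl(2U(j)+2U(k)+12\bigr)\le128\max\{U(j),U(k)\}.
\]
Every integer $k\ge p^2$ is a sum of at most $k$ terms equal to $p$ or $p+1$. Adding them along a balanced binary tree gives $U(k)\le8\cdot128^{\lceil\log_2k\rceil}=\cO(k^7)$.

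\emph{Greedy approximation.} Let $g$ have vector $v$, with angle $\theta=\|v\|$ satisfying $\eta<\theta\le n^{-\log_2n}\le2^{-p^2}$. Choose $k$ with $\theta/2<2^{-k}\le\theta$. Then $p^2\le k=\cO(\log(1/\eta))$. By \eqref{eq:variants}, some word $w$ of length $\cO(k^7)$ has a vector $a$ with
\[
\theta/8<\|a\|\le\theta/2,\qquad\ip av\ge0.55\|a\|\theta.
\]
Thus $\|v-a\|^2\le\theta^2-0.6\|a\|\theta\le0.925\,\theta^2$. The rotation $w^{-1}g$ has vector $v-a+\cO(\theta^2)$, so its angle is at most $0.97\theta$. Repeat with $w^{-1}g$ in place of $g$. After $\cO(\log(1/\eta))$ repetitions the remaining angle is at most $\eta$. The product of the chosen words has length $\cO(\log^8(1/\eta))$.\qed

\subsection*{A.2. Proof of Lemma~\ref{lem:valley}}

Put $m=r^2/10$, and define
\[
\psi(z)=\tfrac12(|z|-1)_+^2,\qquad g(y,z)=\varphi(y)+\psi(z),\qquad a(y,z)=m(2-\sigma z).
\]
We smooth the maximum of $g$ and $a$ by setting
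\[
f_\sigma=a+H(g-a),\qquad
H(u)=\begin{cases}0,&u\le-m,\\(u+m)^2/(4m),&|u|\le m,\\u,&u\ge m.\end{cases}
\]
Since $H$ is convex and nondecreasing and $a$ is affine, $f_\sigma$ is convex. Moreover
\begin{equation}\label{eq:max}
\max(g,a)\le f_\sigma\le\max(g,a)+m/4.
\end{equation}
The inequality $m(|z|-1)_+\le m^2+\psi/2$ gives
\begin{equation}\label{eq:a}
a+m\le5m+\psi/2.
\end{equation}

\emph{Properties (a) and (b).} If $y\notin B(p,r)$, convexity gives $\varphi(y)\ge r^2/2=5m$. Then $g\ge a+m$ by \eqref{eq:a}, so $f_\sigma=g\ge5m$. This proves (a). Since $f_\sigma(p,\sigma)=m$, an $\eps$--optimal point with $\eps<m/2$ has $f_\sigma<3m/2$. It therefore has $y\in B(p,r)$. By \eqref{eq:max} it also has $a<3m/2$, that is, $\sigma z>1/2$.

\emph{Smoothness.} The function $g$ is $2$--smooth with minimum $0$, so $\|\nabla g\|^2\le4g$. Where $|g-a|\le m$, \eqref{eq:a} gives $g\le5m+g/2$, so $g\le10m$. At such points
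\[
\|\nabla g-\nabla a\|^2\le2(40m+m^2)\le82m.
\]
The gradient of $f_\sigma$ is locally Lipschitz. Since $0\le H'\le1$ and $0\le H''\le1/(2m)$, its derivative has norm at most $2+82m/(2m)=43$ almost everywhere. So $f_\sigma$ is $43$--smooth.

\emph{Sublevel set.} At the initial vertices $\|x\|=1$, so $g\le\|y-p\|^2\le4$ and $a\le3m$. By \eqref{eq:max}, $f_\sigma\le9/2$ there. Everywhere, $f_\sigma\ge\frac14\|y-p\|^2+\psi(z)$. So the minimum is attained, and the sublevel set in Assumption~\ref{as:convex} lies in $\{\|y-p\|^2\le18,\ |z|\le4\}$. This set has diameter $2\sqrt{34}<12$.\qed

\end{document}
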